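\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\centering\Large}
\subsectionfont{\large}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DeltaY}{\Delta(\Y)}

\begin{document}

\title{\large\bf\MakeUppercase{A Short Proof of Linearity under Misspecification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{mud26}: if the action is observable, transfers are unrestricted, and two risk-neutral parties have variational preferences with proportional ambiguity indices, then a linear contract is optimal. The proof adds two inequalities and splits the sum in fixed proportions. This turns any contract into an explicit linear contract that both parties weakly prefer. It needs no auxiliary optimization problem, no concavity lemma, and no worst-case model. The same two inequalities give Pareto efficiency and describe all optimal contracts.
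\end{abstract}

\section{Introduction}

A principal hires an agent whose action she can observe, and both doubt the model that tells them how this action generates output. Why should they divide output in fixed proportions? \citet[Theorem 1]{mud26} shows that doing so is optimal when transfers are unrestricted and the parties are risk neutral, have variational preferences, and penalize alternative models by multiples of one ambiguity index. We give a direct proof of that theorem, with the same hypotheses, slope, and intercept (Theorem \ref{thm:linear}).

The idea is to pool slack. Each party values a contract at the lowest of its penalized expected payoffs across models. Under any particular model, each party therefore has a nonnegative \textit{slack}: the amount by which that model's assessment exceeds the party's value. Add the two slacks, and the wage cancels. Now return the total to the parties in proportion to their tolerances for misspecification. The two shares are still nonnegative, and they are exactly the amounts by which the assessments of a certain linear contract exceed the original values. Neither party loses by switching to that contract, so the principal has only an intercept left to choose.

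The earlier proofs known to us have two halves. They bound what any contract can achieve, and then verify that the linear contract meets the bound. Here the improving contract is read off from the given one, and nothing has to be shown to be tight. The earlier proofs are already short, so the saving is modest in length and lies mainly in the number of ingredients. Section \ref{sec:compare} sets the arguments side by side.

The proof also yields the source's results on efficiency and effective models (Corollary \ref{cor:welfare}), and a description of all optimal contracts that implies its uniqueness result (Corollary \ref{cor:unique}). Because translation invariance enters only when the intercept is chosen, a linear contract remains optimal when each tolerance is a positive continuous function of the party's own payoff level (Proposition \ref{prop:level}). We do not revisit the source's results on hidden actions.

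\subsection{Related work}

Sharing in proportion to tolerances goes back to \citet{borch62} and \citet{wilson68} for expected utility. For the preferences studied here, the substance of the linearity theorem is due to \citet{bek05}; see also \citet[Proposition 3.5]{bek07}. They show that proportional sharing is optimal for two dilations of one convex risk measure, and variational criteria with proportional indices are such dilations up to sign. \citet{mud26} obtains the result in an agency problem by an elementary argument. That argument also begins by adding the parties' objectives at a common model, and we take this step from it.

The other ideas behind our proof have precedents as well. Replacing an arbitrary contract by a better linear one is the strategy of \citet{carroll15}, in a setting with unknown actions and limited liability. Adding the parties' sets of acceptable payoffs is a standard device in risk sharing \citep[e.g.,][Section 5.3]{fkm15}. In geometric terms, adding and splitting is the classical identity $\rho K+\rho'K=(\rho+\rho')K$ for a convex set $K$ and $\rho,\rho'\ge0$ \citep[Theorem 3.2]{rock70}, checked one half-space at a time. Our contribution is the observation that this check, applied to the definition of the preferences, is the entire proof apart from the intercept. None of the results just cited is used in our proofs.

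\medskip
\noindent --- \textit{Outline}. Section \ref{sec:setup} describes the model. Section \ref{sec:fb} states the results and compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{app:proofs}.

\section{Setup}\label{sec:setup}

The model is that of \citet{mud26}. The action is observable and fixed, so we omit it from the notation. Output $y$ lies in a finite set $\Y\subset\R$, and a \textit{model} is a distribution $p\in\DeltaY$. A contract is any function $w:\Y\to\R$; the agent receives $w$ and the principal keeps $y-w$. The action costs the agent $c\in\R$, and his outside option is $U_0\in\R$.

Preferences are variational \citep{mmr06}. The ambiguity index $\Gamma:\DeltaY\to[0,\infty]$ is convex, lower semicontinuous, and grounded, meaning that its infimum is zero. A party with misspecification concern $\lambda>0$ values a payoff $x:\Y\to\R$ at
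\[
\V_\lambda(x):=\min_{p\in\DeltaY}\Big\{\E_p[x]+\frac1\lambda\Gamma(p)\Big\}.
\]
This number is finite. The agent's payoff is $\V_{\lambda_A}(w)-c$ and the principal's is $\V_{\lambda_P}(y-w)$. The minimizers in these two expressions are the parties' \textit{effective models}, and we denote the two sets by $\Pi_A(w)$ and $\Pi_P(w)$. They are nonempty by compactness and lower semicontinuity.

Define the parties' \textit{tolerances} and the agent's share of total tolerance by
\[
\rho_A:=\frac1{\lambda_A},\qquad
\rho_P:=\frac1{\lambda_P},\qquad
s:=\frac{\rho_A}{\rho_A+\rho_P}=\frac{\lambda_P}{\lambda_A+\lambda_P}.
\]

\section{First Best}\label{sec:fb}

The principal chooses among the contracts that satisfy the agent's participation constraint:
\[
(\mathsf{FB})\qquad
\max_{w\in\R^\Y}\ \V_{\lambda_P}(y-w)
\quad\text{subject to}\quad
\V_{\lambda_A}(w)-c\ge U_0.
\]

\begin{theorem}\label{thm:linear}
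In the model of Section \ref{sec:setup}, the following hold.
\begin{enumerate}
\item[(i)] Let $w$ be any contract, with values $u:=\V_{\lambda_A}(w)$ and $v:=\V_{\lambda_P}(y-w)$. Both parties weakly prefer the linear contract $\ell:=u+s(y-u-v)$ to $w$.
\item[(ii)] The problem $(\mathsf{FB})$ is solved by
\[
w^{FB}(y)=\alpha+\frac{\lambda_P}{\lambda_A+\lambda_P}\,y,
\]
where $\alpha$ is the unique intercept at which participation binds.
\end{enumerate}
\end{theorem}

Part (ii) is Theorem 1 of \citet{mud26}, and part (i) is the reason it holds. The contract $\ell$ first pays each party, in cash, what the old contract was worth to that party. It then divides the remainder $y-u-v$ in the proportions $s$ and $1-s$. To write it down, one needs only $s$ and the two old values.

For an example, let $\Y=\{0,1,2\}$ and $\lambda_A=\lambda_P$. Let $\Gamma$ be zero on the segment between $q^1=(\frac12,0,\frac12)$ and $q^2=(0,1,0)$, and infinite elsewhere. The bonus contract $w=(0,0,1)$ has $u=0$ and $v=\frac12$. At $(q^1,q^2)$, the agent's slacks are $(\frac12,0)$ and the principal's are $(0,\frac12)$, so each has slack under the model that the other fears. Pooling and halving gives both $(\frac14,\frac14)$. Accordingly, $\ell=\frac12y-\frac14$ raises each party's payoff by $\frac14$.

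\subsection{Welfare and effective models}

When $w$ is already optimal, $\ell$ cannot improve on it. The next result follows by asking where the slacks then vanish. Let $\lambda_{AP}:=1/(\rho_A+\rho_P)$.

\begin{corollary}\label{cor:welfare}
Every solution $w$ of $(\mathsf{FB})$ makes participation bind, is Pareto efficient, and gives the principal $\V_{\lambda_{AP}}(y)-c-U_0$. Moreover,
\[
\Pi_A(w)\cap\Pi_P(w)=\Pi_A(w^{FB})=\Pi_P(w^{FB})\neq\varnothing.
\]
\end{corollary}

This recovers Lemma 1, Corollaries 1 and 2, and the value formula in Proposition 1 of \citet{mud26}. The pooled value $\V_{\lambda_{AP}}(y)$, which is the starting point there, appears here as a consequence of the theorem.

\subsection{Uniqueness}

Define the \textit{pooled slack} of a model by
\[
S(p):=\E_p[y]+(\rho_A+\rho_P)\Gamma(p)-\V_{\lambda_{AP}}(y)\in[0,\infty].
\]

\begin{corollary}\label{cor:unique}
A contract $w^{FB}+h$ solves $(\mathsf{FB})$ if and only if
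\[
-s\,S(p)\le\E_p[h]\le(1-s)\,S(p)\qquad\text{for every }p\in\DeltaY.
\]
In particular, if $S$ vanishes at a full-support model at which $\Gamma$ is differentiable, then $w^{FB}$ is the only solution.
\end{corollary}

Thus, a side bet $h$ can be added to the linear contract exactly when, under every model, the loser's share of the pooled slack covers the expected loss. The last sentence of Corollary \ref{cor:unique} is Corollary 3 of \citet{mud26}.

\subsection{Discussion of assumptions}

The proof of Theorem \ref{thm:linear}(i) compares each party's assessments with a single payoff level, so it does not need tolerances to be the same at different levels. Let $\rho_A,\rho_P:\R\to(0,\infty)$ now be continuous functions, and for $i\in\{A,P\}$ define
\[
\mathcal W_i(x):=\max\big\{t\in\R:\ \E_p[x-t]+\rho_i(t)\Gamma(p)\ge0\ \text{ for every }p\in\DeltaY\big\}.
\]
The maximum exists because the set is closed, contains $\min x$, and is bounded above by $\max x$, as $\Gamma$ is grounded. A constant $\rho_i$ gives back $\V_{1/\rho_i}$. In general, $\mathcal W_i$ need not be translation invariant.\footnote{Take $\Y=\{0,1\}$, $\Gamma(p)=|p(1)-\frac12|$, and a strictly increasing $\rho_i$ with values in $(0,1)$. Then $t=\mathcal W_i(y+r)$ satisfies $t-r=\rho_i(t)/2$, which varies with the constant $r$.} Scaling a robustness penalty by the level of utility is an idea of \citet{maenhout04}, and the minimal expected payoff $t-\rho_i(t)\Gamma(p)$ has the polar form of \citet{gorman61}.

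\begin{proposition}\label{prop:level}
Let $\rho_A$ and $\rho_P$ be positive and continuous. The problem of maximizing $\mathcal W_P(y-w)$ subject to $\mathcal W_A(w)-c\ge U_0$ has a linear solution with slope in $(0,1)$.
\end{proposition}

\citet{mud26} shows by example that payoff-dependent ambiguity attitudes can make the optimal contract nonlinear. By Proposition \ref{prop:level}, a linear optimum survives when the dependence runs only through the scale of a common index. The slope may then depend on the outside option.

\subsection{Relation to earlier proofs}\label{sec:compare}

We know of three other routes to Theorem \ref{thm:linear}(ii). All of them fix the intercept as we do, so we leave that step out of the comparison.

\textit{Pooled bound.} \citet{mud26} introduces the criterion $\V_{\lambda_{AP}}$ and shows that the two values add up to at most $\V_{\lambda_{AP}}(y)$. The scaling identity $\V_\lambda(\gamma x)=\gamma\V_{\gamma\lambda}(x)$ is then applied to each party to show that the linear contract attains the bound. The inf-convolution formula of \citet{bek05} identifies the same bound and the same contract attaining it.

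\textit{Jensen's inequality.} One shows that $F:=\V_1$ is concave and that $\V_{1/\rho}(x)=\rho F(x/\rho)$. It follows that
\[
\rho_AF\Big(\frac{w}{\rho_A}\Big)+\rho_PF\Big(\frac{y-w}{\rho_P}\Big)
\le(\rho_A+\rho_P)F\Big(\frac{y}{\rho_A+\rho_P}\Big),
\]
and one checks equality at $w=sy$. This argument is standard; \citet[Lemma 2.1]{kls16} use it for identical expected-utility agents.

\textit{Common effective model.} One picks an effective model of the agent at $w^{FB}$ and shows that it is also effective for the principal. Under this model, every acceptable contract costs at least as much as $w^{FB}$. That bounds the principal's payoff, and the bound is tight at $w^{FB}$. This is the supporting-belief argument of \citet{rss08}, and \citet{mud26} uses it for Proposition 3 of that paper.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Pooled bound & Jensen & Common model & This paper\\
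\midrule
Auxiliary criterion & yes & yes & no & no\\
Scaling identity for values & yes & yes & no & no\\
Concavity of the criterion & no & yes & no & no\\
Choice of a minimizing model & no & no & yes & no\\
Check that a bound is tight & yes & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of four proofs of Theorem \ref{thm:linear}(ii).}
\label{tab:compare}
\end{table}

Table \ref{tab:compare} summarizes the comparison. Every proof must use proportionality of the indices somewhere. In the three routes above it takes the form of a statement about the values or the solutions of minimization problems. In ours it is the multiplication of one inequality by $s$ and by $1-s$. The work involved is about that of the concavity lemma alone in the Jensen route, which also scales two inequalities and adds them.

\section{Conclusion}\label{sec:conclusion}

When two risk-neutral parties penalize models by multiples of one index, their total slack can be divided in the same proportions under every model, and a linear contract carries out this division. With an observable action and unrestricted transfers, that fact gives the optimality of linear contracts. The models at which the slack vanishes then account for the common effective models, and smoothness at a full-support one gives uniqueness.

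\appendix
\section{Appendix: Proofs}\label{app:proofs}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
By definition, a contract $x$ has values at least $u$ for the agent and $v$ for the principal exactly when, for every model $p$,
\begin{equation}\label{eq:two}
\E_p[x-u]+\rho_A\Gamma(p)\ge0
\qquad\text{and}\qquad
\E_p[y-x-v]+\rho_P\Gamma(p)\ge0.
\end{equation}
Adding these inequalities for $x=w$ gives
\begin{equation}\label{eq:sum}
\E_p[y-u-v]+(\rho_A+\rho_P)\Gamma(p)\ge0.
\end{equation}
Multiplying \eqref{eq:sum} by $s$ and by $1-s$ gives \eqref{eq:two} for $x=u+s(y-u-v)$. This proves (i).

The principal may therefore restrict attention to the contracts $\alpha+sy$. Raising $\alpha$ moves payoff one-for-one from her to the agent under every model. Hence exactly one intercept makes participation bind, lower ones are infeasible, and higher ones are strictly worse for her. This proves (ii).
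\end{proof}

\subsection{The remaining results}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
Let $w$ be a solution with values $(u,v)$. By Theorem \ref{thm:linear}(i), $\ell$ is a solution with slope $s$, so $\ell=w^{FB}$ by the last step of the preceding proof. Thus $c+U_0=\V_{\lambda_A}(\ell)\ge u\ge c+U_0$. Participation therefore binds, and all solutions have the same values $(u,v)$. A contract that both parties weakly prefer to $w$ is itself a solution and so has these values too. Hence $w$ is Pareto efficient.

At any solution $x$, a party's effective models are those at which that party's inequality in \eqref{eq:two} is an equality. For $x=w$, both are equalities exactly when their sum \eqref{eq:sum} is. For $x=w^{FB}$, each is a positive multiple of \eqref{eq:sum}. The three sets in the statement therefore all equal the set of models at which \eqref{eq:sum} is an equality. This set is nonempty because $\Pi_A(w^{FB})$ is. So the left side of \eqref{eq:sum} has minimum zero, which says that $u+v=\V_{\lambda_{AP}}(y)$.
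\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
Let $(u,v)$ be the common values of the solutions. The solutions are exactly the contracts that satisfy \eqref{eq:two} for every $p$. By the preceding proof, $w^{FB}=u+s(y-u-v)$ and the left side of \eqref{eq:sum} is $S(p)$. For $x=w^{FB}+h$, the left sides in \eqref{eq:two} are therefore $sS(p)+\E_p[h]$ and $(1-s)S(p)-\E_p[h]$. This gives the first claim.

Now let $S(p^*)=0$, where $p^*$ has full support and $\Gamma$ is differentiable at $p^*$. Since $p^*$ minimizes $S$ and lies in the relative interior of $\DeltaY$, we have $S(p)=o(\|p-p^*\|)$ as $p\to p^*$. If $w^{FB}+h$ is a solution, then $|\E_p[h]|\le S(p)$ for every $p$, and in particular $\E_{p^*}[h]=0$. For an output $z$, take $p=(1-t)p^*+t\delta_z$, where $\delta_z$ is the point mass at $z$. Then $t|h(z)|\le S(p)=o(t)$ as $t\downarrow0$, so $h(z)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:level}]
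Read \eqref{eq:two} and \eqref{eq:sum} with $\rho_A(u)$ and $\rho_P(v)$ in place of $\rho_A$ and $\rho_P$. Put $u_0:=c+U_0$ and $v_0:=\min\Y-u_0$. Let $D$ be the set of pairs $(u,v)$ with $u\ge u_0$ and $v\ge v_0$ that satisfy \eqref{eq:sum} for every $p$. This set contains $(u_0,v_0)$ and is closed by continuity. It is bounded because groundedness and \eqref{eq:sum} give $u+v\le\max\Y$. Choose $(u^*,v^*)\in D$ with $v^*$ maximal.

A feasible contract $w$ satisfies \eqref{eq:two} with $u=\mathcal W_A(w)\ge u_0$ and $v=\mathcal W_P(y-w)$. Adding gives \eqref{eq:sum}, so either $v<v_0$ or $(u,v)\in D$. In both cases $v\le v^*$.

Let $s^*:=\rho_A(u^*)/[\rho_A(u^*)+\rho_P(v^*)]\in(0,1)$. Multiplying \eqref{eq:sum} at $(u^*,v^*)$ by $s^*$ and by $1-s^*$ gives \eqref{eq:two} at $(u^*,v^*)$ for $x=u^*+s^*(y-u^*-v^*)$. Thus $\mathcal W_A(x)\ge u^*\ge u_0$ and $\mathcal W_P(y-x)\ge v^*$, so this linear contract is optimal.
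\end{proof}

\begin{thebibliography}{99}

\bibitem[Barrieu and El Karoui(2005)]{bek05}
Barrieu, P. and El Karoui, N. (2005). Inf-convolution of risk measures and optimal risk transfer. \textit{Finance and Stochastics}, 9(2):269--298.

\bibitem[Barrieu and El Karoui(2007)]{bek07}
Barrieu, P. and El Karoui, N. (2007). Pricing, hedging and optimally designing derivatives via minimization of risk measures. arXiv:0708.0948.

\bibitem[Borch(1962)]{borch62}
Borch, K. (1962). Equilibrium in a reinsurance market. \textit{Econometrica}, 30(3):424--444.

\bibitem[Carroll(2015)]{carroll15}
Carroll, G. (2015). Robustness and linear contracts. \textit{American Economic Review}, 105(2):536--563.

\bibitem[Farkas et~al.(2015)]{fkm15}
Farkas, W., Koch-Medina, P., and Munari, C. (2015). Measuring risk with multiple eligible assets. \textit{Mathematics and Financial Economics}, 9(1):3--27. arXiv:1308.3331.

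\bibitem[Gorman(1961)]{gorman61}
Gorman, W.~M. (1961). On a class of preference fields. \textit{Metroeconomica}, 13(2):53--56.

\bibitem[Knispel et~al.(2016)]{kls16}
Knispel, T., Laeven, R.~J.~A., and Svindland, G. (2016). Robust optimal risk sharing and risk premia in expanding pools. arXiv:1601.06979.

\bibitem[Maccheroni et~al.(2006)]{mmr06}
Maccheroni, F., Marinacci, M., and Rustichini, A. (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \textit{Econometrica}, 74(6):1447--1498.

\bibitem[Maenhout(2004)]{maenhout04}
Maenhout, P.~J. (2004). Robust portfolio rules and asset pricing. \textit{Review of Financial Studies}, 17(4):951--983.

\bibitem[Mudekereza(2026)]{mud26}
Mudekereza, F. (2026). Contracting under misspecification. arXiv preprint, September 2026.

\bibitem[Rigotti et~al.(2008)]{rss08}
Rigotti, L., Shannon, C., and Strzalecki, T. (2008). Subjective beliefs and ex ante trade. \textit{Econometrica}, 76(5):1167--1190.

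\bibitem[Rockafellar(1970)]{rock70}
Rockafellar, R.~T. (1970). \textit{Convex Analysis}. Princeton University Press.

\bibitem[Wilson(1968)]{wilson68}
Wilson, R. (1968). The theory of syndicates. \textit{Econometrica}, 36(1):119--132.

\end{thebibliography}

\end{document}
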